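# Pricing Relaxations with Growing Memory for the Capacitated Arc-Routing Problem: PSPACE-Completeness and an ETH-Tight Factorial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bode and Irnich analyzed a hierarchy of pricing relaxations for the capacitated arc-routing problem (CARP), in particular $k$-loop elimination and $ng$-routes. We prove lower bounds for these relaxations when $k$ or the $ng$-neighborhoods are part of the input. Let $m$ be the number of required edges. Under the Exponential Time Hypothesis (ETH), neither the $k$-loop-free pricing problem nor the resulting linear relaxation can be solved exactly in time $2^{o(m\log m)}$, even if all numbers are polynomial in $m$. The CARP itself can be solved in time $2^{O(m)}$, up to a polynomial factor. If numbers are encoded in binary, the pricing problem and the linear relaxation are PSPACE-complete for both relaxations, whereas the CARP is in NP. All results hold at the root node, where every task is a single edge of an undirected network. The results on the linear relaxation remain true with all capacity and odd-cut inequalities.

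*Key words:* CARP, column generation, pricing problem, relaxations, computational complexity

## 1. Introduction

In the capacitated arc-routing problem (CARP), vehicles of limited capacity must service the required edges of a street network at minimum cost. The branch-and-price algorithm of Bode and Irnich (2012a) generates routes directly on this network. Since elementary routes are hard to price, it allows a route to service an edge repeatedly. Bode and Irnich (2012b) studied the relaxations that lie between unrestricted and elementary routes. For $(k,2)$-loop elimination they proved that $(k-1)!\,(k+1)!$ labels per state suffice. The running time of their pricing algorithm is $2^{O(k\log k)}$ times a polynomial in the network size and the capacity $C$.

With $m$ required edges, elementary pricing needs only $2^m$ labels per state. For large $k$, the guarantee for the relaxation is therefore much worse than the guarantee for the problem it relaxes. One might suspect a weakness of the labeling algorithm. We show that the cause is the relaxation itself. In the following results, $k$ and the $ng$-neighborhoods are part of the input.

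1. With $C$ in binary, $k$-loop-free pricing and $ng$-route pricing are PSPACE-complete. This holds for unit demands on networks of bounded degree and pathwidth, on which elementary pricing takes polynomial time (Theorem 1).
2. Under the Exponential Time Hypothesis (ETH), $k$-loop-free pricing cannot be done in time $2^{o(m\log m)}$, even for unit demands and polynomial $C$. The factor $2^{O(k\log k)}$ of Bode and Irnich cannot be lowered to $2^{o(k\log k)}$, even at the price of an additional factor $2^{O(m)}$ (Theorem 2).
3. Both hardness results extend, with non-unit demands, to the exact value of the master program, however it is computed (Theorem 3). Under ETH, computing the $k$-loop-free bound thus takes longer in the worst case than solving the CARP to optimality.

Section 2 reviews earlier work and defines the problems. Section 3 shows how routes can simulate computations, and Section 4 derives the factorial bound. Section 5 treats the master program, and Section 6 concludes. The proofs are collected in the Appendix.

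## 2. Pricing Relaxations for the CARP

Irnich and Villeneuve (2006) developed $k$-cycle elimination for general $k$, and Bode and Irnich (2012b, 2014) extended it to two sets of tasks. The $ng$-route relaxation is due to Baldacci *et al.* (2011). You (2026) analyzes which cycles weaken the $ng$-route bound. The usual justification for these relaxations is that elementary pricing is strongly NP-hard (Dror, 1994; Spliet, 2023).

The closest lower bound known to us is by Fluschnik *et al.* (2024). They seek walks in vertex-colored digraphs in which any $r+1$ consecutive vertices have different colors. Building on Lokshtanov *et al.* (2018), they prove NP-hardness and exclude time $2^{o(r\log r)}n^{O(1)}$ under ETH. Their reduction stores a permutation in the order of the most recent colors, and we use this idea in Section 4. However, their digraphs are acyclic and repeat the colors on many vertices, so that the current vertex tells the walk what to check next. In the CARP, a task has a single location, and our networks have only $O(k)$ nodes. We are not aware of an earlier result showing that either relaxation is harder than elementary pricing.

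### 2.1. Notation and Definitions

Let $G=(V,E)$ be an undirected graph with depot $d$. The $m$ required edges $e\in E_R$, also called *tasks*, have positive integer demands. In all our instances, servicing and deadheading an edge have the same cost $c_e\ge0$.

A *route* is a closed walk from $d$ in which some traversals of required edges, at least one, are marked as services. Its load, counted with repetitions, must not exceed $C$. The *distance* between two services is the difference of their positions in the sequence of services.

- A route is *elementary* if it services no task twice.
- It is *$k$-loop-free* if any two services of the same task have distance at least $k$. At the root node, this coincides with being $(k,2)$-loop-free.
- Given neighborhoods $N_i\subseteq E_R$, we say that node $i$ *remembers* the tasks in $N_i$. A route is an *$ng$-route* if the walk between any two services of a task, end nodes included, contains a node that does not remember this task.

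The last condition restates the label update of Bode and Irnich (2012b, Section 3.2). All three properties are preserved when a route is reversed.

### 2.2. Master Program and Pricing Problem

Let route $r$ have cost $c_r$, and let it service edge $e$ exactly $\bar x_{er}$ times and deadhead it $\bar y_{er}$ times. Let $K$ be the minimum number of vehicles. The master program over the routes of a relaxation is

$$
lb=\min\Big\{\sum_r c_r\lambda_r+2c^\top z\ :\ \sum_r\bar x_{er}\lambda_r=1\ \ (e\in E_R),\quad \sum_r\lambda_r=K,\quad \lambda,z\ge0\Big\}.
$$

With $y_e=\sum_r\bar y_{er}\lambda_r+2z_e$, it can be strengthened by the capacity and odd-cut inequalities

$$
y(\delta(S))+|\delta_R(S)|\ge 2K(S)\qquad(\emptyset\ne S\subseteq V\setminus\{d\}),\tag{1}
$$

$$
y(\delta(S))\ge1\qquad(S\subseteq V,\ |\delta_R(S)|\text{ odd}).\tag{2}
$$

Here $\delta(S)$ is the cut of $S$ and $\delta_R(S)=\delta(S)\cap E_R$. The number $K(S)$ is the minimum number of vehicles needed for the tasks that *touch* $S$, i.e., have an endpoint in $S$.

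We study two decision problems.

- PRICING: Given dual prices $\pi$ and $\mu$, does the relaxation contain a *negative* route, i.e., one with reduced cost $c_r-\sum_e\pi_e\bar x_{er}-\mu<0$?
- BOUND: Given a number $ub$, is $lb<ub$? The master program contains either none or all of the inequalities (1) and (2).

### 2.3. Upper Bounds

The following routine facts serve for comparison. We write poly for a polynomial in the input length.

**Proposition 1.**

*(a) PRICING and BOUND are in PSPACE for $k$-loop-free routes and for $ng$-routes.*

*(b) PRICING is in NP for unrestricted routes, for fixed $k$, for neighborhoods of bounded size, for partial elementarity (all $N_i$ equal), and for elementary routes.*

*(c) The CARP and elementary pricing can be solved in time $2^{O(m)}\,\mathrm{poly}$. Pricing with $k$-loop elimination can be done in time $2^{O(m\log m)}\,C\,\mathrm{poly}$ for every $k$.*

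## 3. Routes That Simulate Computations

A route stores information through the tasks it has recently serviced. To read this information it must return to those tasks. Since a task has only one location, all routes that service it meet there, and the network no longer distinguishes where they came from. We first remove this obstacle.

### 3.1. Dials

We adapt the cycle construction that Noon and Bean (1993) used for the generalized traveling salesman problem. A *dial* is a cyclically ordered set of tasks whose size is a power of two. Different dials are disjoint, and $p$ denotes the largest size.

A *control graph* is a digraph $H$ with a source $s$ and a sink $t$. Every vertex $v$ is assigned to a dial and to a task $\mathrm{first}(v)$ of that dial. We require that:

- different vertices have different first tasks;
- adjacent vertices belong to different dials;
- $s$ and $t$ each have a dial of size two to themselves.

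The *expansion* of $v$ lists its whole dial in cyclic order, from $\mathrm{first}(v)$ to the preceding task $\mathrm{last}(v)$. A walk in $H$ is expanded vertex by vertex.

**Example 1.** Let $v$ and $w$ share the dial $(e_0,e_1,e_2,e_3)$ and have first tasks $e_0$ and $e_2$. Their expansions are $(e_0,e_1,e_2,e_3)$ and $(e_2,e_3,e_0,e_1)$. They service the same tasks, but the last task still identifies the vertex.

The network $G(H)$ consists of the following edges.

- Each task $e$ is a required edge $\{e^-,e^+\}$ on two nodes of its own, with demand 1 and cost 2.
- An *inner link* $\{e^+,f^-\}$ of cost 2 is present if $f\ne e$ follows $e$ in a dial.
- A *cross link* $\{\mathrm{last}(v)^+,\mathrm{first}(w)^-\}$ of cost 3 is present for every arc $(v,w)$ of $H$.
- Two *depot links* of cost 2 join $d$ to $\mathrm{first}(s)^-$ and to $\mathrm{last}(t)^+$.

Parts not connected to the depot play no role and may be deleted. The dual prices are

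$$
\pi_e=4+\frac1{|X|}\quad\text{for $e$ in dial $X$},\qquad \mu=1+\frac1p .
$$

An $s$–$t$ walk $P$ in $H$ defines a closed walk $r(P)$ in $G(H)$. It services the expansion of $P$, each task from $e^-$ to $e^+$, and uses a single link between consecutive services.

**Lemma 1.** *Consider $k$-loop-free routes with $k>p$, or $ng$-routes such that the endpoints of each task remember its whole dial. A route of this relaxation is negative if and only if it or its reversal equals $r(P)$ for an $s$–$t$ walk $P$. Its reduced cost is then $-1/p$.*

### 3.2. Sweeping Programs

Fix a finite alphabet $\Gamma$. A *program* is a layered digraph with layers $I_1,\dots,I_\ell$, whose vertices are called *instructions*. Each instruction $a$ reads a symbol $\mathrm{rd}(a)\in\Gamma$ and writes a symbol $\mathrm{wr}(a)\in\Gamma$. Some instructions of $I_\ell$ are *final*. The *size* of the program is the number of instructions. Arcs are not counted.

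A *sweep* is a path from $I_1$ to $I_\ell$. It reads one word of length $\ell$ and writes another. One component of the program is a single path, the *initial sweep*. Its instructions are not final, and they read a symbol $\#$ that is never written. A *run* is a sequence of sweeps that starts with the initial sweep and in which every further sweep reads what its predecessor wrote. The run is *accepting* if it ends with a final instruction.

*Simulation of Turing machines.* Consider a fixed nondeterministic Turing machine on $\ell$ tape cells, with configurations written as words of length $\ell$. A fixed nondeterministic finite automaton that scans two such words in parallel can check that the second is a successor of the first. It can also record whether the second is accepting. Take a copy of its transitions as the instructions of each layer, restricted in the first and last layer to those that start and complete a successful check. Join transitions that can follow each other, and let the initial sweep write the start configuration. The result is a program with $O(1)$ instructions per layer whose accepting runs are the accepting computations. We assume that all machines make at least four steps before accepting.

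*Blocks.* We now translate a program into part of a control graph. A *stage* is a triple $\kappa=(i,\gamma,j)\in\{1,\dots,\ell\}\times\Gamma\times\mathbb Z_3$. Order the stages by $i$, breaking ties arbitrarily. Stage $\kappa$ has a vertex $(\kappa,a,\phi)$ for each $a\in I_i$ and each *phase* $\phi\in\mathbb Z_3$. Arcs join consecutive stages and preserve the phase. Within a layer they also preserve the instruction, and between layers they follow the arcs of the program.

Stage $\kappa=(i,\gamma,j)$ has four dials $X_\kappa,Y_{\kappa,0},Y_{\kappa,1},Y_{\kappa,2}$. Their common size $p_i$ is the least power of two with $p_i\ge3|I_i|$. Vertex $(\kappa,a,\phi)$ is assigned to $X_\kappa$ if

$$
\big(\phi=j\text{ and }\mathrm{wr}(a)=\gamma\big)\quad\text{or}\quad\big(\phi=j+1\text{ and }\mathrm{rd}(a)\ne\gamma\big),\tag{3}
$$

and to $Y_{\kappa,\phi}$ otherwise. The dials are large enough to give all vertices different first tasks.

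A path through all stages is a *block*. It corresponds to a pair $(W,\phi)$ of a sweep and a phase. Its expansion consists of $L=3|\Gamma|\sum_ip_i$ different tasks, and each stage occupies the same positions in every block. The stages have $4L$ tasks altogether, which is linear in the size of the program.

**Lemma 2.**

*(a) Blocks $(W,\phi)$ and $(W',\phi+1)$ have no dial in common if and only if $W'$ reads the word written by $W$.*

*(b) If $W\ne W'$, then $(W,\phi)$ and $(W',\phi)$ contain different vertices of a common dial.*

*(c) Suppose that two blocks start $D$ positions apart in an expansion and contain different vertices of a common dial. Then some task is repeated at a distance less than $D$.*

### 3.3. PSPACE-Completeness

We complete the blocks to a control graph $H_1$ with three kinds of arcs:

- from $s$ to the start of the initial sweep in phase 0;
- from every last-stage vertex of phase $\phi$ to every first-stage vertex of phase $\phi+1$;
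- from every last-stage vertex with a final instruction to $t$.

Either relaxation can be set up to forbid exactly those walks in which consecutive blocks share a dial. The negative routes are then the accepting runs. The machine tape is laid out along a narrow graph, as in the hardness proofs of Wrochna (2018) for reconfiguration problems.

**Theorem 1.** *Let $C$ be encoded in binary, and let $k$ or the neighborhoods be part of the input. Then PRICING is PSPACE-complete for $k$-loop-free routes and for $ng$-routes. Hardness holds for unit demands, edge costs 2 and 3, dual prices from a fixed finite set, $C\ge m$, and networks of bounded degree and bounded pathwidth.*

On these instances elementary pricing is easy. The capacity is not binding, and no edge needs to be traversed more than twice. What remains is a linear objective over edge sets with parity and connectivity conditions. On graphs of bounded degree and treewidth, such a problem is solvable in polynomial time (Arnborg *et al.*, 1991).

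The construction has two further consequences. First, unless NP = PSPACE, neither pricing problem has a mixed-integer formulation that can be built in polynomial time. Second, the scaling relaxation of Bode and Irnich (2012b, Section 3.6) with factor 2 rounds unit demands down to zero. Combined with this scaling, both pricing problems are PSPACE-hard already for $C=2$.

The next example needs no complexity assumption.

**Example 2.** Let the initial sweep write $\ell\ge2$ zeros. Each layer has further instructions $(x,c)\in\{0,1\}^2$, which read $x$ and write $x+c \bmod 2$. An arc leads from $(x,c)$ to $(x',c')$ if $c'=xc$. In the first layer we require $c=1$, and in the last layer $(1,1)$ is final. This program is a binary counter that accepts on overflow. For both relaxations we obtain networks with $O(\ell)$ edges in which negative routes exist for large $C$, but each of them has more than $2^\ell$ services.

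## 4. A Factorial Lower Bound for $k$-Loop Elimination

Blocks store only a constant number of bits per task. We now add $n$ tasks that store a cyclic permutation, and hence $\Theta(n\log n)$ bits, in a form that a program of size $O(n)$ can query.

ETH states that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $2^{\varepsilon N}$ (Impagliazzo and Paturi, 2001). We use the following theorem of Cygan *et al.* (2017): *Unless ETH fails, no algorithm decides in time $2^{o(n\log n)}$ whether a graph $G_1$ is isomorphic to a subgraph of an $n$-vertex graph $G_2$.* By adding isolated vertices, we may assume that both graphs have vertex set $\{0,\dots,n-1\}$ with $n=2^w\ge2$.

### 4.1. A Program for Subgraph Isomorphism

The bijections of the vertex set are exactly the maps $\psi(i)=\tau^i(v_0)$, where $v_0$ is a vertex and $\tau$ is a permutation consisting of one $n$-cycle. Consider a nondeterministic machine that can call three tests and continues only if the test succeeds:

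- (T1) two given vertices are not adjacent in $G_1$;
- (T2) two given vertices are adjacent in $G_2$;
- (T3) $\tau(u)=v$ holds for given $u$ and $v$, where the machine has checked that $u\ne v$.

The machine guesses $v_0$ once. For each pair $i<j$, it obtains $\psi(i)$ and $\psi(j)$ by guessing successors from $v_0$ and confirming each with T3. It then calls either T1 on $i,j$ or T2 on $\psi(i),\psi(j)$. After the last pair it accepts. One fixed machine does this on $O(w)$ suitably marked cells, with $O(n^3)$ tests and $w^{O(1)}$ steps between tests.

The arguments of T1 and T2 are kept in two adjacent fields of $w$ cells each. The arguments of T3 are kept on two tracks of the last $w$ cells. To call a test, the machine moves to a fixed home cell outside these fields and enters state $q_1$, $q_2$, or $q_3$. There is also an auxiliary state $q_3'$. These four states have no ordinary moves, except for an *idle move* in $q_3$ that changes nothing.

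We translate the ordinary moves as in Section 3.2 and add separate program components for the tests. Each such component changes the state at the home cell and copies all other cells. It has no final instruction.

A *prefix tree* over a field has, in its $i$-th layer, $O(1)$ instructions for each bit string of length $i$. They require cell $i$ to hold the last bit of the string, and the arcs extend the string by one bit. The last instruction therefore identifies the number in the field. A *suffix tree* is the mirror image, in which the first instruction identifies the number. Both have size $O(n)$.

- For T1 and T2, a prefix tree over the first field is followed by a suffix tree over the second. The instructions identifying $u$ are joined to those identifying $v$ exactly if the pair $(u,v)$ passes the test. The state changes to one in which the machine resumes its work.
- For T3 there are two components. The first changes $q_3$ to $q_3'$ and ends in a prefix tree for $u$. The second changes $q_3'$ to the resuming state and ends in a prefix tree for $v$. Each last-layer instruction of these trees is *tagged* with the number it identifies.

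The program has size $O(n)$, because both adjacency matrices are stored in its arcs. It enforces T1 and T2. A call of T3 produces two consecutive sweeps with tags $u$ and $v$. It remains to force all these pairs to agree with a single $n$-cycle.

### 4.2. Clock and Register

The *clock* consists of three dials $(\alpha_\phi,\beta_\phi)$, $\phi\in\mathbb Z_3$. For each phase $\phi$ there is a path of two vertices with expansion

$$
\alpha_\phi,\ \beta_\phi,\ \beta_{\phi-1},\ \alpha_{\phi-1}.\tag{4}
$$

The *register* consists of $n$ vertices $g_0,\dots,g_{n-1}$, each with its own dial of size one. We identify these vertices with their tasks.

The control graph $H_2$ contains the blocks, the clock, the register, and the following arcs:

- from $s$ to the start of the initial sweep in phase 0, and from the end of this block to the clock path of phase 1;
- from the clock path of phase $\phi$ to every first-stage vertex of phase $\phi$ whose instruction is not initial;
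- from a last-stage vertex with a non-initial instruction to $g_v$, if the instruction has no tag or has tag $v$;
- from every register vertex to all other register vertices and to all three clock paths;
- from every last-stage vertex with a final instruction to $t$.

Call a clock path together with the following block a *round*, and a maximal sequence of register vertices a *stay*. After the initial block, rounds and stays alternate. We set

$$
k=L+4+n .
$$

The clock then forces every stay to have $n-1$ or $n$ tasks. This in turn forces the register to be serviced in one fixed cyclic order throughout the route.

**Example 3.** For $n=4$, three successive stays can be $(g_0,g_1,g_2)$, $(g_3,g_0,g_1)$, and $(g_2,g_3,g_0)$. Their first tasks $g_0,g_3,g_2$ run backwards through the cyclic order. Since the tags prescribe first tasks, the program can inspect any consecutive pair by idling long enough.

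**Theorem 2.** *Let $k$ be part of the input. Unless ETH fails, PRICING for $k$-loop-free routes cannot be decided in time $2^{o(m\log m)}\,\mathrm{poly}$, nor in time $2^{o(k\log k)}\,2^{O(m)}\,\mathrm{poly}$. This holds for unit demands, edge costs 2 and 3, $|V|=O(k)$, and $C=O(m^5)$.*

The order $m\log m$ of the exponent is optimal by Proposition 1(c). The order $k\log k$ is optimal by the algorithm of Bode and Irnich (2012b).

## 5. From the Pricing Problem to the Master Program

A hard pricing problem need not make the bound hard. The hard dual prices might never be optimal, or the cuts might exclude the solutions that use the negative routes. The following construction rules out both possibilities.

Take $G(H)$ with $m$ tasks and capacity $C\ge m$. Call its tasks *small* and delete the two depot links. Set

$$
C'=3C+2,\qquad \Lambda=5C',\qquad \rho_e=\frac{\pi_e-2}{2}\in\Big(1,\frac32\Big],\qquad \theta=\frac{4-\mu}{2}\ge\frac54 .
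$$

The CARP instance $J(H)$ has capacity $C'$ and the following additions.

- For each small task $e$ there is a node $u_e$. It is joined to $d$ at cost $2\Lambda$ and to each of $e^-,e^+$ at cost $\rho_e$. Two pendant *heavy* tasks of cost 0 and demand $C'-1$ are attached to $u_e$.
- Two nodes $o_1,o_2$ are joined to $d$ at cost $\Lambda$. Edges of cost $\Lambda+\theta$ join $o_1$ to $\mathrm{first}(s)^-$ and $o_2$ to $\mathrm{last}(t)^+$. A pendant *medium* task of cost 0 and demand $C+1$ is attached to each of $o_1,o_2$.

We keep the value of $k$. For $ng$-routes, the new nodes remember all tasks, and all nodes remember the new tasks.

A heavy task cannot share a vehicle with another heavy task or a medium task. The following *reference solution* therefore uses the minimum number $K=2m+1$ of vehicles. For each small $e$, one vehicle services a heavy task at $u_e$ and then $e$, using the triangle $u_e,e^-,e^+$. A second vehicle services the other heavy task at $u_e$. The last vehicle travels $d,o_1,d,o_2,d$ and services both medium tasks. Let $ub$ be the cost of this solution.

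**Lemma 3.** *Let the relaxation satisfy the assumption of Lemma 1. If $G(H)$ has no negative route, then $J(H)$ has $lb=ub$. Otherwise $lb\le ub-1/(2pC)$. Both statements hold for any subset of the inequalities (1) and (2), with or without the constraint $\sum_r\lambda_r=K$. If no negative route of $G(H)$ is elementary, then the elementary bound and the CARP optimum equal $ub$.*

**Theorem 3.** *Let $k$ or the neighborhoods be part of the input.*

*(a) With numbers in binary, BOUND is PSPACE-complete for $k$-loop-free routes and for $ng$-routes.*

*(b) Unless ETH fails, BOUND for $k$-loop-free routes cannot be decided in time $2^{o(m\log m)}\,\mathrm{poly}$, even if costs, demands, and capacity are integers bounded by a polynomial in $m$.*

*Both statements hold with or without the inequalities (1) and (2), and for a fixed or a free fleet. They hold on instances in which $ub$ is the CARP optimum and is attained by the elementary bound.*

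## 6. Conclusion

The hierarchy of Bode and Irnich (2012b) is ordered by the strength of the bounds. Under standard complexity assumptions, it is not ordered by worst-case difficulty. With binary capacities, pricing is in NP at both ends of the hierarchy and PSPACE-complete for two families in between. Under ETH, exact $k$-loop elimination requires factorial time even for polynomial capacities. Only the constant in the exponent $O(k\log k)$ is then open to improvement.

The results have several limits. They concern growing $k$ and growing neighborhoods, and they say nothing against the small values used in practice. The relative gap in Lemma 3 is tiny, so we obtain no hardness of approximation within a constant factor. Disjoint-path inequalities are not covered, and our networks are not claimed to be planar.

Finally, the proofs use routes with more than $m$ services. Limiting the number of services to $m$ is a valid strengthening and returns both pricing problems to NP. We do not know whether the factorial bound in $m$ survives this limit.

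## References

Arnborg, S., Lagergren, J., and Seese, D. (1991). Easy problems for tree-decomposable graphs. *Journal of Algorithms*, **12**(2), 308–340.

Baldacci, R., Mingozzi, A., and Roberti, R. (2011). New route relaxation and pricing strategies for the vehicle routing problem. *Operations Research*, **59**(5), 1269–1283.

Bode, C. and Irnich, S. (2012a). Cut-first branch-and-price-second for the capacitated arc-routing problem. *Operations Research*, **60**(5), 1167–1182.

Bode, C. and Irnich, S. (2012b). In-depth analysis of pricing problem relaxations for the capacitated arc-routing problem. Discussion Paper 1212, Gutenberg School of Management and Economics, Mainz.

Bode, C. and Irnich, S. (2014). The shortest-path problem with resource constraints with $(k,2)$-loop elimination and its application to the capacitated arc-routing problem. *European Journal of Operational Research*, **238**(2), 415–426.

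Cygan, M., Fomin, F. V., Golovnev, A., Kulikov, A. S., Mihajlin, I., Pachocki, J., and Socała, A. (2017). Tight lower bounds on graph embedding problems. *Journal of the ACM*, **64**(3), Article 18.

Dror, M. (1994). Note on the complexity of the shortest path models for column generation in VRPTW. *Operations Research*, **42**(5), 977–978.

Fluschnik, T., Kellerhals, L., and Renken, M. (2024). Locally rainbow paths. arXiv:2402.12905.

Held, M. and Karp, R. M. (1962). A dynamic programming approach to sequencing problems. *Journal of the SIAM*, **10**(1), 196–210.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, **62**(2), 367–375.

Irnich, S. and Villeneuve, D. (2006). The shortest-path problem with resource constraints and $k$-cycle elimination for $k\ge3$. *INFORMS Journal on Computing*, **18**(3), 391–406.

Lokshtanov, D., Marx, D., and Saurabh, S. (2018). Slightly superexponential parameterized problems. *SIAM Journal on Computing*, **47**(3), 675–702.

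Noon, C. E. and Bean, J. C. (1993). An efficient transformation of the generalized traveling salesman problem. *INFOR*, **31**(1), 39–44.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, **4**(2), 177–192.

Spliet, R. (2023). The complexity of the pricing problem of the set partitioning formulation of vehicle routing problems. *Operations Research*, **71**(5).

Wrochna, M. (2018). Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences*, **93**, 1–10.

You, Z. R. (2026). What should a column remember? An anatomy of the $ng$-route relaxation. arXiv:2612.19839.

## Appendix

### A. Proofs

**Proof of Proposition 1.** We may assume $k\le m+1$, since all values $k>m$ give the elementary routes. A *state* consists of the current node and the memory, which is the list of the last $k-1$ tasks or the set of tasks currently remembered. During deadheading the memory stays the same or shrinks. Hence at most $(m+1)|V|$ states occur between two services.

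A deadheading subwalk that returns to the same state can be deleted. This does not increase the reduced cost, and in the master program the variables $z$ can replace the deleted traversals at the same cost. It therefore suffices to consider routes with at most $(C+1)(m+1)|V|$ edges.

(a) Such a route can be guessed edge by edge in polynomial space, storing only the state and the vectors $\bar x$ and $\bar y$. This settles PRICING. For BOUND, Carathéodory's theorem shows that polynomially many routes suffice for an optimal solution. Guess these routes and a basic solution of the master program restricted to them, which has polynomial encoding length. Then check the inequalities one at a time, computing $K(S)$ by enumeration. Nondeterministic polynomial space equals PSPACE (Savitch, 1970).

(b) In the first three cases the state graph has polynomial size. In the last two cases the same holds after guessing which of the always-remembered tasks are serviced, and in which order. A walk in this graph is certified by its arc multiplicities, which must satisfy flow conservation and have a connected support containing the start.

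(c) The recursion of Held and Karp (1962) gives a cheapest elementary route for every subset of tasks. A second recursion over subsets gives an optimal partition into $K$ routes. For $k$-loop-free pricing, there are at most $(m+1)^m|V|$ states for each load. ∎

**Proof of Lemma 1.** Call the deadheading walk between two consecutive services a *gap*. The required edges form a matching. If a gap were empty or a single required edge, the same task would be serviced twice in a row without leaving its endpoints. Both relaxations forbid this. Hence a gap is a single inner link, a single cross link, or a walk of cost at least 4.

Cut the sequence of services at all gaps that are not single inner links. This gives $h\ge1$ *segments*, each contained in one dial. A segment in dial $X$ has $j\le|X|$ services. Otherwise a task would be repeated at distance at most $|X|<k$, and all nodes in between would remember it.

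The services and inner links of a segment contribute

$$
2j+2(j-1)-j\Big(4+\frac1{|X|}\Big)=-3+\Big(1-\frac j{|X|}\Big)\ge-3
$$

to the reduced cost. Each of the other $h-1$ gaps costs at least 3. The walks from and to the depot cost at least 2 each. The reduced cost is thus at least

$$
-3h+3(h-1)+4-\mu=-\frac1p .
$$

Each estimate is either tight or has slack at least $1/p$. So the route is negative exactly if every segment covers its dial, the segments are joined by single cross links, and the walks from and to the depot are single depot links. Every $r(P)$ has these properties.

Conversely, take a route with these properties. Inner and cross links join a plus node to a minus node, so all services have the same direction. After a possible reversal, they all run from $e^-$ to $e^+$. The route then begins with $\mathrm{first}(s)$ and ends with $\mathrm{last}(t)$. A segment that begins with $\mathrm{first}(v)$ ends with $\mathrm{last}(v)$. This task determines $v$, so the next cross link leads to $\mathrm{first}(w)$ for an arc $(v,w)$. By induction, the route is $r(P)$ for an $s$–$t$ walk $P$. ∎

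**Proof of Lemma 2.** (a) Blocks of different phases can only share a dial $X_\kappa$. For $\kappa=(i,\gamma,j)$, condition (3) requires $\{\phi,\phi+1\}=\{j,j+1\}$ in $\mathbb Z_3$, hence $j=\phi$. The dial is then shared exactly if, in layer $i$, the sweep $W$ writes $\gamma$ and $W'$ reads a different symbol.

(b) Let the sweeps differ in layer $i$, and take a stage $\kappa=(i,\gamma,\phi+1)$. Condition (3) fails for phase $\phi$. Both blocks therefore use $Y_{\kappa,\phi}$, with different instructions.

(c) The dial occupies the same positions in both blocks. The task that comes first in the later visit does not come first in the earlier visit. Its two services are less than $D$ apart. ∎

**Proof of Theorem 1.** Membership is Proposition 1(a). For hardness, fix a polynomial-space machine for a PSPACE-complete language. For a given input, form its program on $\ell\ge2$ cells and the control graph $H_1$. An $s$–$t$ walk $P$ consists of blocks with phases $0,1,2,0,\dots$. The first block is the initial sweep, and the last one ends with a final instruction.

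We claim that, apart from the capacity, $r(P)$ is feasible exactly if no two consecutive blocks share a dial.

*Loop elimination.* Set $k=L>p$. Consecutive blocks start $L$ positions apart and have no vertex in common. If they share a dial, Lemma 2(c) gives a forbidden loop. Services in non-consecutive blocks have distance greater than $L$.

*The $ng$-route relaxation.* For $\kappa=(i,\gamma,j)$, let the tasks of $X_\kappa$ be remembered by all nodes except the endpoints of the tasks in $Y_{\kappa,j+2}$. Let every other task be remembered only by the endpoints of the tasks in its own dial. The assumption of Lemma 1 holds, and only the dials $X_\kappa$ can make $r(P)$ infeasible.

The dial $X_\kappa$ is used only in phases $j$ and $j+1$. If consecutive blocks use it, then $Y_{\kappa,j+2}$ is not visited in between, and the route is infeasible. If non-consecutive blocks use it, then a block of phase $j+2$ lies between them. That block visits $Y_{\kappa,j+2}$, so the repetition is allowed. This proves the claim.

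By the claim and Lemmas 1 and 2(a), the negative routes correspond to the accepting runs that fit into the capacity. A shortest accepting run has at most $|\Gamma|^\ell$ sweeps. With $C=4+L|\Gamma|^\ell\ge m$, a negative route exists if and only if the machine accepts.

Each layer gives rise to $O(1)$ nodes. Apart from the depot and the dials of $s$ and $t$, edges join only nodes of equal or cyclically consecutive layers. Those two dials are attached to the first and last layer. Degree, pathwidth, and dial sizes are therefore bounded by constants. ∎

**Proof of Theorem 2.** In $G(H_2)$, the numbers $k$, $m$, and $|V|$ are all $\Theta(n)$, and $k>p$. The network can be built in polynomial time. By the theorem of Cygan *et al.*, it suffices to show that, for a suitable $C=\Theta(n^5)$, a negative route exists exactly if $G_1$ embeds in $G_2$.

*From a route to an embedding.* By Lemma 1, a negative route gives an $s$–$t$ walk with a $k$-loop-free expansion. Its first two blocks have phases 0 and 1 and start $L+4<k$ positions apart. By Lemma 2(c) and (a), the second sweep reads what the initial sweep writes.

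Since $n<k$, a stay has at most $n$ tasks. Consider successive rounds of phases $\phi$ and $\phi'$, separated by a stay with $\nu$ tasks. They start $D=k-n+\nu\le k$ positions apart. We read off three cases from (4).

- If $\phi'=\phi-1$, then $\alpha_{\phi-1}$ is repeated at distance $D-3<k$. This is impossible.
- If $\phi'=\phi$, then $\alpha_\phi$ is repeated at distance $D$, so $\nu=n$. By Lemma 2(b) and (c), the two sweeps are identical.
- If $\phi'=\phi+1$, then $\beta_\phi$ is repeated at distance $D+1$, so $\nu\ge n-1$. By Lemma 2(c) and (a), the second sweep reads what the first writes.

Deleting the repetitions of the second case leaves an accepting run. Moreover, every stay has $n-1$ or $n$ tasks.

Concatenate all stays and consider at most $n$ consecutive entries of this sequence. At most one round lies among them. Indeed, two rounds would enclose a whole stay and have a further entry on each side, which requires $n+1$ entries. The entries thus lie within $n+L+4=k$ consecutive services and are pairwise different. There are only $n$ register tasks, so the concatenation follows a single $n$-cycle $\sigma$. Put $\tau=\sigma^{-1}$. If one stay starts with $g_u$, the next starts with $g_v$ for

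$$
v\in\{\sigma^{n}(u),\ \sigma^{n-1}(u)\}=\{u,\ \tau(u)\}.
$$

Each call of T3 yields two successive rounds with tags $u\ne v$. Neither is final, so they are followed by stays that start with $g_u$ and $g_v$. Hence $v=\tau(u)$. All tests of the accepting computation are therefore correct for this one $\tau$, and $\psi(i)=\tau^i(v_0)$ is an embedding.

*From an embedding to a route.* Given an embedding $\psi$, define $\tau(\psi(i))=\psi(i+1\bmod n)$ and take an accepting computation with $v_0=\psi(0)$. Increase the phase by one from block to block. Give every stay $n-1$ tasks, and let their concatenation follow $\tau^{-1}$. The first tasks of successive stays then follow $\tau$.

Treat the calls of T3 in order. Before a call with arguments $u,v$, insert fewer than $n$ idle sweeps so that the stay after its first tagged sweep starts with $g_u$. The next stay starts with $g_{\tau(u)}=g_v$. We obtain an $s$–$t$ walk in $H_2$. Its expansion is $k$-loop-free for the following reasons.

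- A register task returns after $n$ register entries, with at least one round in between. The distance is at least $n+L+4=k$.
- Consecutive blocks share no dial, by Lemma 2(a).
- Successive rounds start $k-1$ positions apart. They share only $\beta_\phi$ and $\alpha_\phi$, at distances $k$ and $k+2$.
- All other repetitions enclose a whole round and a whole stay, which together have $k-1$ services.

The run has $O(n^4)$ sweeps, so the route has $O(n^5)$ services. It is negative by Lemma 1. ∎

**Proof of Lemma 3.** In $J(H)$, give small tasks the price $\pi_e$, heavy tasks the price $4\Lambda$, and medium tasks the price $2\Lambda$. The fleet constraint gets price 0. All routes of the reference solution have reduced cost 0, so $ub$ is the sum of all prices. The cost of any master solution is $ub$, plus the weighted sum of the reduced costs, plus $2c^\top z$.

*Step 1: A negative route of $J(H)$ yields a negative route of $G(H)$.*

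Suppose that a route services a heavy task at $u_e$. Then it has at most one further service, of a small task $f$. A shortest path from $d$ to $u_e$ costs $2\Lambda$, which settles the case without $f$. Every edge at an endpoint of $f$ costs at least $\rho_f$. Every path from $d$ to such an endpoint costs at least $2\Lambda+\rho_f$. For the direct paths through $o_1$ and $o_2$, this uses $\rho_f=5/4\le\theta$ in the dials of $s$ and $t$. The route therefore costs at least $4\Lambda+2\rho_f+2=4\Lambda+\pi_f$ and is not negative.

Any other route has at most two medium services, because $3(C+1)>C'$. It never services the same medium task twice in a row. If it has no small service, it costs at least $2\Lambda$ per medium service and is not negative.

A negative route thus has small services and no heavy one. It costs at least $4\Lambda$, and its small services have total price at most $5C'=\Lambda$. So it has exactly two medium services and costs less than $5\Lambda$. Consequently, it traverses edges of cost at least $\Lambda$ only on one direct passage from the depot and one direct passage back. Each passage contains one medium service and hence leads through $o_1$ or $o_2$.

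The walk between the passages has its ends in $\{\mathrm{first}(s)^-,\mathrm{last}(t)^+\}$ and has at most $C$ services. Replace each detour through a node $u_e$ by a deadheading of $e$, or delete it if it returns to the same node. This does not increase the cost, since $2\rho_e>2$. It preserves feasibility, since the removed nodes remember all tasks. Now add the depot links. Because $2\theta=4-\mu$, the result is a negative route of $G(H)$. It is elementary if the original route was.

The reference solution satisfies all valid inequalities. Step 1 therefore proves the first and the last assertion of the lemma.

*Step 2: A negative route of $G(H)$ lowers the bound.*

By Lemma 1, we may take the route to be some $r(P)$. Replace its depot links by the passages through $o_1$ and $o_2$, and service both medium tasks. The resulting route $r^*$ is feasible in $J(H)$ and has reduced cost $-1/p$. Let it service the small task $e$ exactly $x_e\le C$ times, and put $\varepsilon=1/(2C)$.

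In the reference solution, move weight $\varepsilon$ from the route with the medium tasks to $r^*$. For each small $e$, move weight $\varepsilon x_e\le1/2$ from the route containing $e$ to the same route without its triangle. Every task is still covered exactly once, the total weight is still $K$, and the cost is $ub-\varepsilon/p$. It remains to check the cuts.

*Step 3: The odd-cut inequalities hold.*

A pendant task is deadheaded once per service, so (2) holds if the cut contains one. Otherwise, for each small $e\in\delta(S)$, one of the edges $\{u_e,e^\pm\}$ lies in the cut. It carries deadheading flow $1-\varepsilon x_e\ge1/2$. This suffices if $|\delta_R(S)|\ge3$.

If $\delta_R(S)=\{e\}$, then $r^*$ crosses the cut $x_e$ times along $e$, always in the same direction. It must deadhead back across the cut at least $x_e$ times, which supplies the missing flow $\varepsilon x_e$.

*Step 4: The capacity inequalities hold.*

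The left-hand side of (1) is the weighted number of traversals of $\delta(S)$. Group the routes by their heavy or medium tasks. This gives $K$ groups of weight one. Let $b$ be the number of groups for which such a task touches $S$. These groups contribute at least $2b$, even if the triangles are not counted.

Let $U$ be the set of small tasks $e$ that touch $S$ and have $u_e\notin S$. For every other small task touching $S$, both heavy tasks at $u_e$ touch $S$. So there are at most $b/2$ such small tasks. Hence the tasks outside $U$ that touch $S$ fit into $b$ vehicles, with a unit of capacity to spare if $b\ge1$. Three cases remain.

- If $U=\emptyset$, or if $|U|=1$ and $b\ge1$, then $K(S)\le b$.
- If $|U|\ge2$, then $K(S)\le b+1$ because $m\le C'$. The triangle of each $e\in U$ crosses the cut twice and has weight at least $1/2$. The triangles add at least 2.
- If $U=\{e\}$ and $b=0$, then $S\subseteq\{e^-,e^+\}$ and $K(S)=1$. In our routes, every service of $e$ enters and leaves $S$, so the left-hand side is at least 2.

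Thus (1) holds in all cases. ∎

**Proof of Theorem 3.** Membership in PSPACE is Proposition 1(a), whose proof also applies without the fleet constraint. For the lower bounds, apply Lemma 3 to the instances of Theorems 1 and 2.

In both constructions a negative route has at least five blocks, while a stage has only four dials. No negative route is elementary, so $ub$ equals the elementary bound and the CARP optimum. Multiply all costs by $2pC$. They become integers because every dial size divides $p$. Now $lb\le ub-1$ if the pricing instance has a negative route, and $lb=ub$ otherwise.

The transformation takes polynomial time, which proves (a). It increases the number of required edges from $m$ to $3m+2$, and for the instances of Theorem 2 all numbers remain polynomial in $m$. This proves (b). ∎
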